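# Web Caching with Small Capacity Violations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the PAGE-PLACEMENT problem of Meyerson, Munagala and Plotkin. Unit-size pages and unit-demand users must be assigned to caches in a metric space so as to minimize total latency, where each cache can store $k$ pages and serve $U$ users. Earlier constant factor approximations exceed both bounds by a constant factor or more. For every feasible instance and every $0<\epsilon\le1$, we give a $(17+36/\epsilon)$-approximation that uses at most $k+1$ pages and $(1+\epsilon)U$ users per cache. Unless P = NP, the extra page cannot be avoided in time polynomial in the input size and $1/\epsilon$. With no extra page, we give an $O(1/\epsilon^2)$-approximation using $\lceil(2+\epsilon)U\rceil$ users per cache. When each cache $c$ has its own bounds $k_c$ and $U_c$, we give a $(2/\epsilon)^{O(1/\epsilon)}$-approximation using $\lceil(1+\epsilon)k_c\rceil+4$ pages and $\lceil(1+\epsilon)U_c\rceil$ users. Finally, we obtain expected latency within $1+\epsilon$ of optimal while exceeding both bounds by a factor of $O(\log(2/\epsilon))$.

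## 1 Introduction

A web cache is limited both by its memory and by the number of requests it can answer. Meyerson, Munagala and Plotkin [15] modeled these two limits in the PAGE-PLACEMENT problem. Caches sit at fixed points of a network, each user wants one page, and each cache may store $k$ pages and serve $U$ users. The aim is to minimize the total distance from users to their caches.

Their main theorem gives latency within 5 times optimal while exceeding both capacities by a factor of $O(\log|C|)$, where $C$ is the set of caches. Guha and Munagala [11] obtained a constant approximation while exceeding both capacities by a constant factor. To our knowledge, that is the best published guarantee. We show that almost all of this additional capacity is unnecessary.

Throughout, distances form a metric, pages have unit size, users have unit demand, and the instance is feasible. We always compare with the optimum that obeys both capacities exactly, and we take $0<\epsilon\le1$.

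First, we consider identical caches, as in [15]. Our main result is a $(17+36/\epsilon)$-approximation with at most $k+1$ pages and $(1+\epsilon)U$ users per cache. The algorithm starts from a solution that ignores the user bound. It repairs this solution by exchanging pages along the edges of a forest, in an order that lets each cache gain a page only once. No algorithm whose running time is polynomial in the input size and $1/\epsilon$ can dispense with the extra page, unless P = NP.

Second, we insist that the memory of the identical caches not be exceeded at all. We obtain an $O(1/\epsilon^2)$-approximation with $k$ pages and $\lceil(2+\epsilon)U\rceil$ users per cache. We know of no earlier constant approximation that respects the page bound and keeps the load within a constant factor of $U$.

Third, we allow each cache $c$ its own capacities $k_c$ and $U_c$. We obtain a $(2/\epsilon)^{O(1/\epsilon)}$-approximation with $\lceil(1+\epsilon)k_c\rceil+4$ pages and $\lceil(1+\epsilon)U_c\rceil$ users at cache $c$.

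Finally, we trade capacity for latency. For arbitrary capacities, a randomized algorithm achieves expected latency within $1+\epsilon$ of optimal and exceeds both capacities by a factor of $O(\log(2/\epsilon))$. For fixed $\epsilon$, this improves all three bounds of [15] at once.

### 1.1 Previous Work

Without the user bound, the problem is called *data placement*. It has approximation ratios of 10 by Baev, Rajaraman and Swamy [1], 8 by Swamy [19], 7.081 by Krishnaswamy, Li and Sandeep [12], and $1+2e$ in a recent preprint of Etesami [8]. These algorithms respect the page bound but may send any number of users to one cache.

Without distances, the problem becomes class-constrained packing, studied by Shachnai and Tamir [17] and by Golubchik et al. [9]. Their sliding window argument shows that one additional slot on each of a set of identical disks suffices to serve a feasible instance. Our exchange step is a two-cache form of this idea, and for $k=1$ it resembles Walker's alias method [20]. What we add is a way to schedule exchanges so that their cost in the metric is bounded. Our use of the sparse support of a basic solution goes back to Lenstra, Shmoys and Tardos [13].

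For capacitated $k$-median, constant approximations with capacity violation $1+\epsilon$ are due to Byrka, Rybicki and Uniyal [2], Demirci and Li [7], and Dai and Li [6]. The first stage of Section 3 adapts this line of work to many pages. It uses the representatives of Charikar et al. [3], the rectangle inequalities and round-or-cut method of Li [14], and the distinction between small and large components from [2, 6, 7]. As in [1, 8, 19], the page bound is preserved by rounding within an integral polytope. The second stage uses the rounding of Shmoys and Tardos [18].

The greedy choice of seeds in Section 4 is in the spirit of Charikar et al. [4]. Section 5.1 combines sampling backed by a fallback solution, as in Chudak and Shmoys [5], with repeated sampling from a fractional solution, as in Young [21].

### 1.2 Organization of the Paper

Section 2 defines the problem and proves the main result. Section 3 removes the extra page, and Section 4 treats unequal caches. Section 5 gives the result on near-optimal latency and a special case, and Section 6 lists open problems. Two calculations are deferred to the appendices.

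## 2 The PAGE-PLACEMENT Problem

The input consists of a set $C$ of caches and a list of users, located in a metric space with distance $d$. Several of them may share a location. After scaling, distances are integers. User $u$ requests page $p_u$. A solution stores pages at caches and assigns each user to a cache storing its page. The *load* of a cache is the number of users assigned to it, and the *latency* is the sum of the distances from users to their caches.

The capacities $k$ and $U$, written $cap_p$ and $cap_u$ in [15], are positive integers. We assume that some solution has at most $k$ pages and load at most $U$ at every cache, and we let $OPT$ be the least latency of such a solution.

Our algorithms move demand from place to place. By the triangle inequality, the final latency is at most the total over all moves of amount times distance. Demand may be divided fractionally along the way. Once the pages are fixed, a minimum cost flow turns a fractional assignment with loads at most $V_c$ into an integral one with loads at most $\lceil V_c\rceil$, without increasing the latency.

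An *item* is a collection of demand for a single page, and its *weight* is the amount of that demand. Items may be empty, and different items may have the same page. A cache holding $j$ items needs to store at most $j$ pages.

### 2.1 Algorithm

We use the following result of Swamy [19]: a deterministic polynomial time algorithm finds a solution obeying the page bound whose latency is at most $\alpha=8$ times the least latency of any solution obeying the page bound.

1. Run this algorithm. Let $A\le\alpha\,OPT$ be the latency and $L_c$ the load of cache $c$. Group the users at each cache by page, and add empty items until every cache has exactly $k$ items.

2. Set $\eta=\lfloor\epsilon U/2\rfloor+1$ and $T=U+\eta-1$. A cache $s$ with $L_s\ge T+\eta$ is a *source* with supply $\lfloor(L_s-T)/\eta\rfloor$. A cache $t$ with $L_t<U$ is a *sink* with capacity $\lceil(U-L_t)/\eta\rceil$. Find a basic optimal solution of the transportation problem that ships all supplies to sinks at cost $d(s,t)$ per unit. This solution is integral and its support is a forest. Let $F_{st}$ be $\eta$ times the flow on edge $st$.

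3. Root each tree of the forest, and process every edge after all edges below it. On edge $st$, transfer a net load of $F_{st}$ from $s$ to $t$ using Lemma 1 below. The endpoint farther from the root receives the extra item.

### 2.2 Analysis

We start with the exchange. We are free to decide which of the two caches pays for it with an extra item.

**Lemma 1.** *Suppose caches $s$ and $t$ hold $k$ items each and currently have loads $L_s$ and $L_t$. Let $F$ be an integer with $0<F\le L_s-L_t$, and choose either cache. We can transfer a net load of exactly $F$ from $s$ to $t$ so that the chosen cache holds $k+1$ items and the other holds $k$. At most $F+2L_t$ users move.*

*Proof.* Pair the items of $s$ with those of $t$ arbitrarily. Swapping all pairs would transfer $L_s-L_t\ge F$. Swap the pairs one at a time, and stop just before the first swap that would bring the net transfer to $F$ or more. Let this pair be $a$ at $s$ and $b$ at $t$, with weights $|a|$ and $|b|$. The amount $r$ still to be transferred satisfies $0<r\le|a|-|b|$.

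If $t$ is chosen, move $r$ users of $a$ to $t$ as a new item. If $s$ is chosen, move $b$ to $s$, and put $r+|b|$ users of $a$ in its place at $t$. The item counts are as claimed in both cases. At most $L_t$ users move from $t$ to $s$, and exactly $F$ more move in the other direction. □

Next we show that the excess load can be shipped cheaply if pages are ignored.

**Lemma 2.** *Consider any assignment, possibly fractional, with latency $A$ and loads $L_c$. There is a flow $f$ from the caches with $L_s>U$ to the caches with $L_t<U$ in which each $s$ ships $L_s-U$, each $t$ receives at most $U-L_t$, and $\sum f_{st}\,d(s,t)\le A+OPT$.*

*Proof.* Let $L^*_c\le U$ be the loads in an optimal solution. Moving every user from its present position to its optimal cache defines a flow of cost at most $A+OPT$, with net outflow $L_c-L_c^*$ at $c$. Decompose it into cycles and paths, where paths lead from caches of positive net outflow to caches of negative net outflow. Discard the cycles and replace each path by a direct edge.

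A cache $t$ at which paths end receives $L^*_t-L_t\le U-L_t$. A cache with $L_s>U$ ships $L_s-L^*_s\ge L_s-U$. Discard the flow that is not needed. □

It remains to check that the exchanges can be carried out in the stated order, and to add up their costs.

**Theorem 1.** *For a feasible instance with identical caches and $0<\epsilon\le1$, the algorithm finds a solution with at most $k+1$ pages and at most $(1+\epsilon)U$ users at every cache, and latency at most $(17+36/\epsilon)\,OPT$. It is deterministic and runs in polynomial time, with $\epsilon$ part of the input.*

*Proof.* Divide the flow of Lemma 2 by $\eta$ and discard any surplus. This gives a feasible solution of the transportation problem in step 2, so
$$\sum_{st}F_{st}\,d(s,t)\le A+OPT.$$

As edges are processed, the load of a source decreases to a final value between $T$ and $T+\eta-1$. The load of a sink increases to at most $U+\eta-1=T$. Every other cache keeps its load, which is at most $T+\eta-1$. Hence all final loads are at most $U+2(\eta-1)\le(1+\epsilon)U$.

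A cache is chosen only on the edge to its parent, which is the last of its edges to be processed. Both endpoints therefore hold $k$ items when edge $st$ is reached. At that moment $s$ has load at least $T+F_{st}$ and $t$ has load at most $T-F_{st}$. So Lemma 1 applies, and every cache ends with at most $k+1$ items.

At most $2T-F_{st}$ users move across edge $st$. Since $F_{st}\ge\eta>\epsilon U/2$,
$$\frac{2T-F_{st}}{F_{st}}\le\frac{2U+\eta}{\eta}\le1+\frac4\epsilon .$$
The latency is thus at most
$$A+\Big(1+\frac4\epsilon\Big)(A+OPT)\le\Big(2\alpha+1+\frac{4(\alpha+1)}\epsilon\Big)OPT.$$
Substituting $\alpha=8$ proves the theorem. □

Any data placement algorithm can be used in step 1. With $\alpha=1+2e$ from [8], the ratio is below $14+30/\epsilon$.

### 2.3 The Need for an Extra Page

Packing under both bounds is known to be NP-hard [9, 17]. For completeness, take a 3-PARTITION instance with positive integers $a_1,\dots,a_{3m}$, written in unary and summing to $mU$. Create $m$ caches with $k=3$, and $3m$ pages, where page $i$ has $a_i$ users. There is no room to store any page twice, so the instance is feasible exactly when the numbers split into triples of sum $U$.

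For $\epsilon=1/(2U)$, a load of at most $(1+\epsilon)U$ is a load of at most $U$. Unless P = NP, therefore, no algorithm running in time polynomial in the input size and $1/\epsilon$ achieves $k$ pages and $(1+\epsilon)U$ users, whatever its latency.

## 3 PAGE-PLACEMENT Without Extra Pages

We now keep the page bound exact, still with identical caches. Items can no longer be split during balancing, so we must first ensure that none is heavy. Our first stage places at most $k$ items on each cache, each of weight at most $(1+\epsilon)U$. The second stage balances the loads by moving whole items.

### 3.1 Algorithm

Let $x_{uc}$ be the fraction of user $u$ served by cache $c$, and let $y_{pc}$ be the fraction of page $p$ stored there. Write $d_u=\sum_cx_{uc}\,d(u,c)$. The relaxation of [15], stated for individual users, is

$$\text{Minimize }\sum_u d_u$$

$$\begin{array}{rcll}
\sum_c x_{uc}&=&1&\forall u\\
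x_{uc}&\le&y_{p_uc}&\forall u,c\\
\sum_p y_{pc}&\le&k&\forall c\\
\sum_u x_{uc}&\le&U&\forall c\\
\sum_{u:p_u=p}x_{uc}&\le&U\,y_{pc}&\forall p,c\\
x_{uc},\,y_{pc}&\in&[0,1].&
\end{array}$$

When a page $p$ is fixed, sums over users range over the users of $p$. For a set $J$ of these users and a set $B$ of caches, we write $x(J,B)=\sum_{u\in J,c\in B}x_{uc}$ and $y(B)=\sum_{c\in B}y_{pc}$. We also write $X_c=\sum_ux_{uc}$ and $X(B)=\sum_{c\in B}X_c$. Thus $X(B)\le U\,y(B)$.

We strengthen the relaxation with Li's rectangle inequalities [14]. For every page, every $J$ and $B$, and every integer $m\ge0$ with $mU\le|J|\le(m+1)U$, we require
$$x(J,B)\le mU+(|J|-mU)\,(y(B)-m).\tag{1}$$
Integral solutions satisfy (1), because the right side is at least $U\,y(B)$ when $y(B)\le m$, and at least $|J|$ when $y(B)\ge m+1$.

Set $\ell=\lceil2+2/\epsilon\rceil$. Given a point $(x,y)$ of the basic relaxation, we carry out the next three steps separately for each page.

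**Representatives.** Scan the users in nondecreasing order of $d_u$. Make $u$ a representative unless an earlier representative is within distance $4d_u$. Let $\nu(\cdot)$ denote the nearest representative of a user or cache, with ties broken in a fixed way.

**Parts.** The *scales* are $\tau=0,1,2,4,\dots$, ending with the first that is at least the diameter of the metric. Let $G_\tau$ be the graph joining representatives at distance at most $\tau$. We maintain a partition of the representatives. A part is *large* if it has at least $\ell$ members and *small* otherwise. At scale 0 the parts are singletons. At each later scale $\tau$ we do the following.

- (a) While some union of small parts is connected in $G_\tau$ and has at least $\ell$ members, grow a connected union one part at a time until it first has at least $\ell$ members. Merge it into one part, which has fewer than $2\ell$ members.
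- (b) Merge each maximal connected union of the remaining small parts. It has fewer than $\ell$ members. If $G_\tau$ joins it to a large part, add it to one such part.

**Blocks.** At scale $\tau$, each part $S$ defines the block $\{c:\nu(c)\in S,\ d(c,\nu(c))\le\tau\}$. Each cache with $d(c,\nu(c))>\tau$ is a block by itself. The blocks at one scale partition $C$, and these partitions become coarser as the scale grows.

**Solving the relaxation.** We need only one inequality (1) for each block $B$ of each page. It is the one with $J=\{u:x(u,B)\ge1/2\}$ and $m=\lfloor y(B)\rfloor$, provided that $mU\le|J|\le(m+1)U$.

For $\beta=0,1,2,4,\dots$, run the ellipsoid method [10] on the strengthened relaxation with the added constraint $\sum_ud_u\le\beta$. At each point queried, check the explicit constraints, build the blocks, and check the inequalities just described. Stop if none is violated. In polynomial time, each run either stops or proves its polytope empty. The latter cannot happen once $\beta\ge OPT$. We thus obtain a point that passes all checks and has objective value at most $2\,OPT$.

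**Placing the pages.** Consider the vectors $n$ with entries $n_{pc}\in[0,1]$ such that $\sum_pn_{pc}\le k$ for each cache, and
$$\lfloor y(B)\rfloor\le n(B)\le\lceil y(B)\rceil$$
for each page $p$ and each of its blocks $B$ at every scale. Here $n(B)=\sum_{c\in B}n_{pc}$.

These constraints come from two laminar families on the page-cache pairs, so they define an integral polytope [16]. The polytope contains $y$. In polynomial time we write $y$ as a convex combination of its integral points [10]. We try each of these as the placement and keep the one for which the routing below is cheapest.

**Routing.** For each page, first move the demand to the caches according to $x$. Give each stored copy room for $(1+\epsilon)U$ demand. Go through the scales in increasing order. Within each block, move as much unplaced demand as possible into the remaining room. The demand placed on one copy forms an item.

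**Balancing.** Reassign whole items using Lemma 7 below.

### 3.2 Analysis

We regard $n$ as a random vector drawn from the convex combination, so that $E[n]=y$. Fix a page. We first record the properties of the blocks.

**Lemma 3.** *At scale $\tau$, every small part is a connected component of $G_\tau$, and every block has diameter at most $5\ell\tau$. The block $B$ of a large part has $y(B)\ge1+1/\epsilon$.*

*Proof.* Distinct representatives satisfy $d(v,v')>4\max(d_v,d_{v'})$, so $G_0$ has no edges. By construction every part is connected in $G_\tau$, and a part that is still small after step (b) has no edge leaving it.

We show by induction that parts have diameter at most $4\ell\tau$. This is clear for small parts. After step (a), both old and new large parts have diameter at most $2\ell\tau$. Step (b) adds only representatives within $\ell\tau$ of the part, which completes the induction. Blocks therefore have diameter at most $4\ell\tau+2\tau\le5\ell\tau$.

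Each member $v$ of a large part has a neighbor in $G_\tau$, so $4d_v<\tau$. The caches within $2d_v$ of $v$ have $v$ as their nearest representative, and hence lie in $B$. By Markov's inequality they serve at least half of $v$, so their $y$-values sum to at least $1/2$. Thus $y(B)\ge\ell/2\ge1+1/\epsilon$. □

Up to and including a given scale, no demand crosses the boundary of a block $B$ of that scale. The demand left unplaced in $B$ after the scale is therefore exactly
$$e(B)=\max\{0,\ X(B)-(1+\epsilon)U\,n(B)\}.$$
The rectangle inequality bounds this quantity in terms of the users that $B$ serves only in part.

**Lemma 4.** *For every block $B$, $E[e(B)]\le\sum_u\min\{x(u,B),\,1-x(u,B)\}$.*

*Proof.* See Appendix A. □

Define the integer $\Delta_{uc}=\max\{d(c,\nu(c)),\,d(\nu(u),\nu(c))\}$. Since $d(c,\nu(c))\le d(c,\nu(u))\le d(u,c)+4d_u$, we have $\Delta_{uc}\le2d(u,c)+8d_u$. Consequently
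$$\sum_{u,c}x_{uc}\Delta_{uc}\le10\sum_ud_u.\tag{2}$$
We charge unplaced demand to the pairs for which $\Delta_{uc}$ is large.

**Lemma 5.** *The expected demand left unplaced after scale $\tau$ is at most $2\sum_{(u,c):\Delta_{uc}>\tau}x_{uc}$.*

*Proof.* There are three kinds of blocks. If $B$ is the block of a large part, Lemma 3 gives $(1+\epsilon)n(B)\ge(1+\epsilon)(y(B)-1)\ge y(B)$, so $e(B)=0$.

If $B=\{c\}$ with $d(c,\nu(c))>\tau$, then $e(B)\le\sum_ux_{uc}$, and each of these pairs has $\Delta_{uc}>\tau$.

If $B$ is the block of a small part $S$, apply Lemma 4. Bound the term of user $u$ by $\sum_{c\notin B}x_{uc}$ if $\nu(u)\in S$, and by $\sum_{c\in B}x_{uc}$ otherwise. For each pair charged, either $d(c,\nu(c))>\tau$, or exactly one of $\nu(u)$ and $\nu(c)$ lies in $S$. Since $S$ is a component of $G_\tau$, both cases give $\Delta_{uc}>\tau$.

A pair $(u,c)$ is charged only by the block containing $c$ and by the block of the part containing $\nu(u)$. □

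Summing over scales completes the first stage.

**Lemma 6.** *The routing places all demand, in at most $k$ items per cache, each of weight at most $(1+\epsilon)U$. Its latency is $O(1/\epsilon)\,OPT$.*

*Proof.* At the last scale the bound in Lemma 5 is zero. So every placement of positive probability leaves no demand unplaced. The bounds on the items hold by construction.

Demand placed at scale 0 travels no distance from its starting cache. Let $\tau^+$ be the scale following $\tau$. Demand placed at scale $\tau^+$ was unplaced after scale $\tau$, and it travels at most $5\ell\tau^+$. For every integer $\Delta\ge0$ we have $\sum_{\tau<\Delta}\tau^+\le4\Delta$.

By Lemma 5 and (2), the expected cost for one page, including the initial move, is at most $(1+400\ell)\sum_ud_u$. We sum over pages and take the cheapest placement. □

For the second stage we use the rounding of Shmoys and Tardos [18] in the following form. Suppose items $g$ of weight $w_g$ are fractionally assigned to caches by $z_{gc}$, with arbitrary assignment costs. In polynomial time one can find an integral assignment of no greater cost in which cache $c$ receives at most $\lceil\sum_gz_{gc}\rceil$ items, of total weight at most $\sum_gw_gz_{gc}+\max_gw_g$. The bound on the number of items holds because their construction matches the items to $\lceil\sum_gz_{gc}\rceil$ slots at $c$.

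**Lemma 7.** *Suppose all demand is placed, with latency $A$, in at most $k$ items per cache, each of weight at most $w$. We can reassign whole items so that each cache has at most $k$ items and load at most $(1+\epsilon)U+w$, with latency at most $A+(1+2/\epsilon)(A+OPT)$.*

*Proof.* Pad every cache to $k$ items. Compute a cheapest flow $f$ of the kind described in Lemma 2, and keep only the flow leaving caches with $L_s>(1+\epsilon)U$. Set $\phi_{st}=f_{st}/(L_s-L_t)$. The denominator is at least $L_s-U$ and at least $U-L_t$, so the values $\phi$ at any one cache sum to at most 1.

Assign a fraction $\phi_{st}$ of every item of $s$ to $t$, and the same fraction of every item of $t$ to $s$. The rest of each item stays where it is. Each cache still holds $k$ items in total. The net load sent from $s$ to $t$ is $f_{st}$, so all loads are now at most $(1+\epsilon)U$.

The amount crossing edge $st$ is
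$$\phi_{st}(L_s+L_t)=f_{st}\Big(1+\frac{2L_t}{L_s-L_t}\Big)\le\Big(1+\frac2\epsilon\Big)f_{st}.$$
Apply the rounding of [18], where the cost of assigning an item is its weight times the distance from its present cache. □

Lemmas 6 and 7 give loads of at most $(2+2\epsilon)U$. We run the algorithm with $\epsilon/2$ in place of $\epsilon$ and make the assignment of users integral.

**Theorem 2.** *For a feasible instance with identical caches and $0<\epsilon\le1$, we can find in deterministic polynomial time a solution with at most $k$ pages and at most $\lceil(2+\epsilon)U\rceil$ users at every cache, and latency $O(1/\epsilon^2)\,OPT$.*

## 4 PAGE-PLACEMENT With Unequal Caches

Now cache $c$ has positive integer capacities $k_c$ and $U_c$. A cache with little memory and a large user bound can be filled only by heavy items, so we cannot form the items without regard to load. We instead form them from the linear program, in such a way that they fit into the caches fractionally. We then round this fractional packing.

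### 4.1 Algorithm

Solve the basic relaxation of Section 3.1, without (1), with $k_c$ and $U_c$ in place of $k$ and $U$. Let $LP\le OPT$ be its value. Set
$$\delta=\epsilon/10,\qquad\lambda=2/\delta^2,\qquad D=4\lceil1/\delta\rceil.$$
All steps but the last are carried out separately for each page $p$, ignoring caches with $X_c=0$.

**Radii.** For users $u$ and $v$, let $P(u,v)=\sum_cx_{uc}x_{vc}/X_c$. This matrix is symmetric and its rows sum to 1. Put $a_u=d_u+\sum_vP(u,v)\,d(u,v)$, and let the *radii* $r_u$ solve the linear system $r=a+Pr/2$. The radius $R_c$ of cache $c$ is a median of $r_v$ when $v$ is drawn with probability $x_{vc}/X_c$. Thus each of the events $r_v\le R_c$ and $r_v\ge R_c$ has probability at least $1/2$.

**Anchors.** Write $v\prec u$ if $r_u>\lambda r_v$, and let $q_u=\sum_{v\prec u}P(u,v)$. User $u$ is an *anchor* if $q_u\le\delta$. Process the other users in nonincreasing order of radius. Each passes all the demand it holds to the users $v\prec u$, in the proportions $P(u,v)/q_u$. Let $\omega_u$ be the demand finally held by anchor $u$, and let $\omega(Q)$ be the total over a set $Q$ of anchors.

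**Good pairs.** An anchor $u$ and a cache $c$ form a *good pair* if
$$x_{uc}>0,\qquad r_u\le\lambda R_c,\qquad R_c\le\lambda r_u,\qquad d(u,c)\le\lambda r_u.$$
Divide $\omega_u$ among the good pairs of $u$ in proportion to $x_{uc}$, and call the shares $\mu_{uc}$. Let $H$ be the bipartite graph formed by the good pairs. Hops are counted in $H$.

**Clumps.** For a cache $c$ of $H$, let $\rho_c$ be the demand held by its neighbors, and let $M_c$ be the demand held by the anchors within $D$ hops of it. Call $c$ a *peak* if $\rho_c>\delta M_c$. Let $H'$ be $H$ with all other caches deleted. A *clump* is the set of anchors in a component of $H'$.

**Seeds.** Let $Q_c$ be the union of the clumps that have an anchor within $D$ hops of $c$. Caches $c$ and $c'$ *conflict* if some cache has a neighbor in $Q_c$ and a neighbor in $Q_{c'}$. Scan the caches of $H$ in nonincreasing order of $\omega(Q_c)$. Make $c$ a *seed* unless it conflicts with an earlier seed. Let $s(c)=c$ for a seed, and otherwise let $s(c)$ be such an earlier seed.

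**Items.** Each seed $s$ collects one item, located at $s$. The share $\mu_{uc}$ goes to the seed $s$ with $u\in Q_s$ if there is one, and to $s(c)$ otherwise. Let $w_s$ be the weight of the item. Let $z_{sc}$ be the fraction of it that comes from shares $\mu_{uc}$ with cache $c$.

**Rounding.** Apply Lemma 11 below to the items of all pages together.

### 4.2 Analysis

The radii are chosen so that restricting attention to anchors and good pairs loses little.

**Lemma 8.** *We have $\sum_ur_u\le6\sum_ud_u$, and passing the demand to the anchors costs $O(1/\delta)\sum_ud_u$. Each anchor $u$ has $\omega_u\le1/(1-\delta)$, and the values $x_{uc}$ of its good pairs sum to at least $1-3\delta$.*

*Proof.* See Appendix B. □

In particular every anchor has a neighbor in $H$. The sets $Q_s$ of different seeds are therefore disjoint, and the items are well defined. Next we show that clumps are not long.

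**Lemma 9.** *Any two anchors in a clump are within $D$ hops of each other.*

*Proof.* Let $j=\lceil1/\delta\rceil$, and suppose a shortest path in $H'$ between two anchors has more than $4j$ edges. Take the first, third, ..., $(2j-1)$-th caches on it. These $j$ peaks have pairwise disjoint neighborhoods, since the path is shortest. All their neighbors lie within $4j-3$ hops of each of them. The one with the smallest $\rho_c$ therefore has $M_c\ge j\rho_c\ge\rho_c/\delta$, so it is not a peak. This is a contradiction. □

We can now show that the items fit fractionally.

**Lemma 10.** *For each page $p$ and cache $c$,*
$$\sum_sz_{sc}\le\frac{1+\delta}{1-3\delta}\,y_{pc}\qquad\text{and}\qquad\sum_sw_sz_{sc}\le\frac{X_c}{(1-\delta)(1-3\delta)}.$$
*The cost of collecting the items, plus $\sum_{s,c}w_sz_{sc}\,d(s,c)$, is at most $\lambda^{O(D)}\sum_ud_u$.*

*Proof.* Lemma 8 gives $\mu_{uc}\le\omega_ux_{uc}/(1-3\delta)$. Since $\sum_sw_sz_{sc}=\sum_u\mu_{uc}$, the second inequality follows.

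For the first, we may assume that $c$ is in $H$. Put $y'=y_{pc}/(1-3\delta)$, so that $\mu_{uc}\le\omega_uy'$. Every seed has $w_s\ge\omega(Q_s)$. By the order of the scan, $w_{s(c)}\ge\omega(Q_c)\ge M_c$. The shares at $c$ are of two kinds.

- *Shares whose anchor lies in the set $Q_s$ of a seed.* Seeds do not conflict, so all these shares go to the same seed. They contribute at most $y'\omega(Q_s)/w_s\le y'$ to $\sum_sz_{sc}$.
- *The remaining shares.* They go to $s(c)$ and contribute at most $y'\rho_c/M_c\le y'$.

If $c$ is not a peak, the second contribution is at most $\delta y'$. If $c$ is a peak, all its neighbors lie in one clump, so only one kind of share occurs. In both cases the total is at most $(1+\delta)y'$.

By Lemma 9, $Q_c$ lies within $2D$ hops of $c$, so $s(c)$ is within $4D+2$ hops of $c$. The seed $s$ receiving $\mu_{uc}$ is thus within $4D+3$ hops of $u$. Along an edge of $H$ the radius grows by a factor of at most $\lambda$, and the length of the edge is at most $\lambda$ times the radius of its anchor. Hence $d(u,s)+d(s,c)\le\lambda^{O(D)}r_u$. Multiply by $\mu_{uc}$, sum, and apply Lemma 8. □

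The fractional packing may put small pieces of very many items on one cache. The next lemma consolidates these pieces.

**Lemma 11.** *Let items $g$ of weight $w_g>0$ be located in the metric. Suppose $z\ge0$ satisfies*
$$\sum_cz_{gc}=1,\qquad\sum_gz_{gc}\le K_c,\qquad\sum_gw_gz_{gc}\le V_c,$$
*where the $K_c$ are integers, and let $\Gamma=\sum_{g,c}w_gz_{gc}\,d(g,c)$. In polynomial time we can cut the items into pieces and move them to caches at cost $O(\Gamma/\delta)$, so that cache $c$ receives at most $K_c+4$ pieces, of total weight at most $V_c/(1-\delta)$.*

*Proof.* Replace $z$ by a cheapest basic solution of these constraints, and call $(g,c)$ an edge if $z_{gc}>0$. The columns of the edges are linearly independent. So a set of edges touching $i$ items and $j$ caches has at most $i+2j$ members. By Hall's theorem we can give each edge to one of its endpoints, so that an item owns at most one edge and a cache owns at most two.

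If item $g$ owns edge $(g,h)$, call $h$ its *home*. If $z_{gh}<\delta$, delete this edge and rescale the other edges of $g$, which then has no home. Loads and cost grow by a factor of at most $1/(1-\delta)$. The remaining home edges are unchanged, so those at $h$ have total value at most $K_h$. Put a piece of weight $w_gz_{gc}$ at $c$ for every edge.

We now consolidate the pieces on the home edges of each cache $h$. Process the items with home $h$ in nondecreasing order of weight. We maintain that the processed items leave at $h$, through their home edges, some whole items and at most one partial piece.

Let $g$ be the next item. If there is a partial piece, let it have weight $F$ and belong to item $g'$. Set
$$\xi=\min\{F,\ (1-z_{gh})w_g\}.$$
Bring a total of $\xi$ of item $g$ from its other edges to $h$. On each such edge, replace the amount removed by an equal amount of the partial piece. No load changes. Afterwards either the old partial piece is gone or $g$ is whole at $h$, so the invariant is maintained.

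Measure each piece as a fraction of its item. The exchange changes the sum of these fractions on the home edges of $h$ by $\xi/w_g-\xi/w_{g'}\le0$. The sum therefore remains at most the integer $K_h$. At the end all these pieces but at most one are whole, so there are at most $K_h$ of them.

An edge $(g,c)$ owned by $c$ is altered only when $g$ is processed, so it ends with at most two pieces. This gives at most $K_c+4$ pieces at $c$.

When $g$ is processed, at most $w_gz_{gc}$ moves in each direction between $h$ and each other cache $c$. Since $d(h,c)\le d(g,h)+d(g,c)$ and $z_{gh}\ge\delta$, the cost is at most
$$2w_g\,d(g,h)+2\sum_{c\ne h}w_gz_{gc}\,d(g,c)\le\frac2\delta\sum_cw_gz_{gc}\,d(g,c).$$
Summing over items proves the lemma. □

Combining the last two lemmas gives the result.

**Theorem 3.** *For a feasible instance with arbitrary capacities and $0<\epsilon\le1$, we can find in deterministic polynomial time a solution with at most $\lceil(1+\epsilon)k_c\rceil+4$ pages and at most $\lceil(1+\epsilon)U_c\rceil$ users at each cache $c$, and latency at most $(2/\epsilon)^{O(1/\epsilon)}LP$.*

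*Proof.* Sum Lemma 10 over the pages. Since $(1+\delta)/(1-3\delta)\le1+\epsilon$, Lemma 11 applies with $K_c=\lceil(1+\epsilon)k_c\rceil$ and $V_c=U_c/((1-\delta)(1-3\delta))$. The resulting loads are at most $U_c/(1-5\delta)\le(1+\epsilon)U_c$. All the moves together cost at most $\lambda^{O(D)}LP$. Store the page of each piece, and make the assignment of users integral. □

## 5 Extensions

### 5.1 Near-Optimal Latency

We again allow arbitrary capacities. Theorem 3 with $\epsilon=1$ gives a *fallback* solution with at most $2k_c+4$ pages and $2U_c$ users at each cache. Its latency is at most $\kappa\,LP$ for an absolute constant $\kappa\ge3$.

We add $N=\lceil\ln(\kappa/\epsilon)\rceil$ rounds of sampling from the optimal solution $(x,y)$ of the basic relaxation. For $y_{pc}>0$, define the *density* of page $p$ at $c$ to be $\sum_{u:p_u=p}x_{uc}/y_{pc}$. The relaxation ensures that it is at most $U_c$.

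Each cache lays half-open intervals of lengths $y_{pc}$ end to end from 0, in nonincreasing order of density. In each round it draws a uniform $\theta\in[0,1)$, independently of all other caches and rounds. It stores the pages whose intervals contain one of $\theta,\theta+1,\theta+2,\dots$. We then assign users by a minimum cost flow with capacities $(2N+2)U_c$.

**Theorem 4.** *For a feasible instance with arbitrary capacities and $0<\epsilon\le1$, this randomized polynomial time algorithm has expected latency at most $(1+\epsilon)\,OPT$. It always uses at most $(N+2)k_c+4$ pages and $(2N+2)U_c$ users at cache $c$, where $N=O(\log(2/\epsilon))$.*

*Proof.* In one round, cache $c$ selects at most $k_c$ pages, and it selects $p$ with probability $y_{pc}$. The density at the point $\theta$ is at most $U_c$. The density at each later point is at most the average density over the unit interval preceding it, and these averages sum to at most the load of $c$ under $x$. So the selected densities sum to at most $2U_c$.

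Fix the selections and consider the following experiment. In each round, each cache $c$ that selected $p_u$ makes an offer to $u$, independently with probability $x_{uc}/y_{p_uc}$. User $u$ goes to the nearest among its offers and its fallback cache. Averaging over the offers gives a fractional assignment with load at most $2U_c+2NU_c$ at $c$. The minimum cost flow is therefore feasible, and it costs no more than this assignment.

Now average over the selections as well. Each cache offers to $u$ with probability $x_{uc}$ in each round, and these events are independent. Let $\sigma(t)=\sum_{c:d(u,c)\le t}x_{uc}$. The probability that $u$ has no offer within distance $t$ is at most $e^{-N\sigma(t)}$. By convexity, this is at most $1-\sigma(t)+e^{-N}$. If $b_u$ is the distance to the fallback cache, the expected latency of $u$ is at most
$$\int_0^{b_u}\big(1-\sigma(t)+e^{-N}\big)\,dt\le d_u+e^{-N}b_u.$$
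The sum over users is at most $(1+\kappa e^{-N})LP\le(1+\epsilon)\,OPT$. □

### 5.2 Lightly Requested Pages

Suppose the caches are identical and no page has more than $\epsilon U$ users. We can then apply Lemma 7, with $w=\epsilon U$, directly to the solution from step 1 of Section 2.1. The result is a $(17+18/\epsilon)$-approximation with at most $k$ pages and $(1+2\epsilon)U$ users per cache.

## 6 Open Problems

For identical caches, we do not know whether a constant ratio is possible in general with $k$ pages and $(1+\epsilon)U$ users when $\epsilon$ is fixed. Section 2.3 does not rule this out. Nor do we know whether a constant ratio is possible with $k+1$ pages and at most $U$ users, where Theorem 1 gives a ratio of $O(U)$. For unequal caches, it would be good to have a purely additive memory violation and a ratio polynomial in $1/\epsilon$. Our results do not cover pages of different sizes or users with indivisible demands of different sizes.

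## A Proofs for Section 3

### A.1 Lemma 4

Write $y(B)=m+\gamma$, with $m$ an integer and $0\le\gamma<1$. Then $n(B)$ equals $m$ with probability $1-\gamma$ and $m+1$ otherwise. Since $X(B)\le(m+\gamma)U$, we have
$$E[e(B)]\le(1-\gamma)\max\{0,\,X(B)-mU\}.$$
Let $J=\{u:x(u,B)\ge1/2\}$. The right side of the lemma is $\pi_1+\pi_2$, where
$$\pi_1=|J|-x(J,B)\ge0,\qquad\pi_2=X(B)-x(J,B)\ge0.$$
It suffices to show that $(1-\gamma)(X(B)-mU)\le\pi_1+\pi_2$.

If $|J|<mU$, then $x(J,B)<mU$, and so $X(B)-mU\le\pi_2$.

If $|J|>(m+1)U$, then $\pi_1\ge|J|-X(B)\ge(1-\gamma)U\ge(1-\gamma)(X(B)-mU)$.

Otherwise, inequality (1) was checked for $J$, $B$ and $m$. It rearranges to $(1-\gamma)(|J|-mU)\le\pi_1$. We also have $X(B)-|J|\le\pi_2$, and hence $(1-\gamma)(X(B)-|J|)\le\pi_2$. Adding the two inequalities completes the proof. □

## B Proofs for Section 4

### B.1 Lemma 8

The bound $d(u,v)\le d(u,c)+d(v,c)$ gives $\sum_{u,v}P(u,v)\,d(u,v)\le2\sum_ud_u$. Hence $\sum_ua_u\le3\sum_ud_u$. The linear system has the unique solution $r=\sum_{i\ge0}2^{-i}P^ia$. Therefore $r\ge a\ge0$ and $Pr\le2r$. Since $P$ is doubly stochastic, $\sum_ur_u=2\sum_ua_u\le6\sum_ud_u$.

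From $Pr\le2r$ and Markov's inequality, every user $v$ satisfies
$$\sum_{u:\,v\prec u}P(v,u)\le2/\lambda=\delta^2.\tag{3}$$
This includes the case $r_v=0$, where the sum is zero.

We show by induction, in nonincreasing order of radius, that no user ever holds more than $1/(1-\delta)$. User $v$ receives demand only from users $u$ with $v\prec u$ and $q_u>\delta$, and these have larger radius. By (3) and the symmetry of $P$, it holds at most
$$1+\frac1{1-\delta}\cdot\frac{\delta^2}\delta=\frac1{1-\delta}.$$
It follows that passing on the demand of a user $u$ costs at most $a_u/(\delta(1-\delta))$. The total is $O(1/\delta)\sum_ud_u$.

Finally, fix an anchor $u$. We bound the sum of $x_{uc}$ over the caches that violate each condition for a good pair.

- If $r_u>\lambda R_c$, a user $v$ drawn with probability $x_{vc}/X_c$ satisfies $v\prec u$ with probability at least $1/2$. These caches contribute at most $2q_u\le2\delta$.
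- If $R_c>\lambda r_u$, such a user satisfies $u\prec v$ with probability at least $1/2$. By (3), these caches contribute at most $2\delta^2$.
- Since $d_u\le r_u$, the caches with $d(u,c)>\lambda r_u$ contribute at most $1/\lambda=\delta^2/2$.

As $\delta\le1/10$, the three contributions sum to at most $3\delta$. □
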